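# ON THE FLUCTUATIONS OF LOG-OPTIMUM SELECTIONS UNDER INCREASING SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $q_k$ be the return on an outcome $X$ of the log-optimum selection in a convex family, given side information $Y^k=(Y_1,\dots,Y_k)$. We assume that these selections exist and that each $I(X;Y^k)$ is finite. Algoet proved mean convergence of $\log q_k$ when the growth exponents are bounded, and he split $I(X;Y^n)$ into the value $W_n$ of the side information for the given family and its value $\tilde W_n$ for the polar family. We determine how far his convergence theorem can be improved. For fixed $w,\tilde w>0$, the supremum of $E\{\max_{k\le n}\log(q_k/q_0)\}$ subject to $W_n\le w$ and $\tilde W_n\le\tilde w$ is $\alpha\log n+O(1)$, where $0<\alpha<1$ solves
$$1-\pi\alpha\cot\pi\alpha+\log\frac{\pi\alpha}{\sin\pi\alpha}=\min(w,\tilde w).$$
We also find all limit distributions of the maximum divided by $\log n$ under these constraints. If $W_n$ is bounded then $\log q_k=o(\log k)$ almost surely. This rate is best possible, and in particular $q_k$ may diverge almost surely, even when the side information is the past of a stationary ergodic process and the total information is arbitrarily small. Finally, summable positive bounds $d_k$ on the information increments force almost sure convergence iff every orthogonal series with coefficients $\sqrt{d_k}$ converges almost surely.

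**Key words:** log-optimum selections, no-gap property, value of side information, Lozanovskii factorization, maximal inequality, orthogonal series, stationary markets.

## I. INTRODUCTION

Consider a random outcome $X$ in a measurable space, a convex family $\mathcal Q$ of nonnegative measurable functions on that space, and random variables $Y_1,Y_2,\dots$ with values in standard Borel spaces. Put $Y^k=(Y_1,\dots,Y_k)$ and let $Y^0$ be constant. A selection given $Y^k$ is a jointly measurable function $q(x|y^k)$ that belongs to $\mathcal Q$ for each $y^k$. By a theorem of Bell and Cover [7], a selection $q^*$ with positive finite return is log-optimum iff it satisfies the Karush-Kuhn-Tucker (KKT) conditions
$$E\left\{\frac{q(X|Y^k)}{q^*(X|Y^k)}\right\}\le1\quad\text{for every selection }q.\tag{1}$$
We call $(X,\{Y_k\},\mathcal Q)$ a *market* if for every finite $k$ a log-optimum selection exists and $I_k=I(X;Y^k)$ is finite. The market is *stationary* if $X=S_0$ and $Y_k=S_{-k}$ for some stationary ergodic process $\{S_t\}$. Logarithms are natural, and we write
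$$q_k=q^*(X|Y^k),\qquad W_k=E\{\log(q_k/q_0)\},\qquad \tilde W_k=I_k-W_k.$$

Two results of Algoet [1] are our point of departure. The first is the no-gap property [1, Theorem 11]: if the maximum growth exponents given $Y^k$ are finite and attained for $k\le\infty$, then $\log q_k\to\log q_\infty$ in $L^1$. The second is the decomposition $I_k=W_k+\tilde W_k$ in [1, Section VI]. It explains the inequality $W_k\le I_k$ of Barron and Cover [4] by identifying $\tilde W_k$ with the value of $Y^k$ to a bookmaker who selects odds in the polar family.

More than mean convergence is known in the two classical cases. In gambling with bounded $I_k$, the sequence $\log(q_k/q_0)$ converges almost surely and has an integrable supremum; see Breiman [8] and Barron [3]. These are the two hypotheses of Breiman's ergodic theorem. For investment in finitely many stocks, Algoet and Cover [2] proved almost sure convergence. Among later work, Kardaras [11] proved stability in probability under changes of filtration in continuous markets, and Larsson, Ramdas and Ruf [12] developed the duality without a reference measure. To our knowledge, the pointwise behavior of $q_k$ for a general convex family has not been determined.

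We shall see that it is governed by Algoet's decomposition. Define the upward and downward excursions
$$H_n^+=\max_{0\le k\le n}\log(q_k/q_0),\qquad H_n^-=\max_{0\le k\le n}\log(q_0/q_k),$$
and the function
$$\Psi(\alpha)=1-\pi\alpha\cot\pi\alpha+\log\frac{\pi\alpha}{\sin\pi\alpha},\qquad0<\alpha<1.\tag{2}$$
Fix positive numbers $w$ and $\tilde w$. Among markets with $W_n\le w$ and $\tilde W_n\le\tilde w$,
$$\sup E\{H_n^\pm\}=\Psi^{-1}\big(\min(w,\tilde w)\big)\log n+O(1).$$
Thus the coefficient is set by the smaller of the two values of the side information. In gambling the bookmaker's share vanishes, and the expected excursions are bounded. When only $I_n$ is constrained, the largest coefficient occurs when the information is shared equally. For example, if each party gains $\Psi(1/2)=1+\log(\pi/2)$, then the largest ratio $q_k/q_0$ can typically be of order $\sqrt n$. More generally, the possible limit distributions $\nu$ of $H_n^\pm/\log n$ are exactly those with $\int\Psi\,d\nu\le\min(w,\tilde w)$.

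For a single market with bounded $W_k$, we prove that $\log q_k=o(\log k)$ almost surely. No smaller order is valid. There are stationary markets with arbitrarily small total information in which
$$\liminf_k q_k=0,\qquad\limsup_k q_k=\infty\qquad\text{almost surely}.$$
Both of Breiman's hypotheses then fail. A summable sequence of positive bounds $d_k$ on $I_k-I_{k-1}$ restores them precisely when $\sum_k\sqrt{d_k}\,\varphi_k$ converges almost surely for every orthonormal sequence $\{\varphi_k\}$. For nonincreasing $d_k$ this means that $\sum_k d_k\log^2k<\infty$.

The paper proceeds as follows. Section II associates with each market two sequences that satisfy KKT inequalities, and shows how to build a stationary market from two such sequences. Section III constructs the extremal sequences. Section IV proves the matching maximal inequality, finds the limit distributions, and shows that finite markets approach the lower bound. Section V treats almost sure convergence.

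## II. CHAINS OF LOG-OPTIMUM SELECTIONS

Our upper bounds use only the KKT inequalities between the optimum returns at different times. Conversely, two sequences that satisfy these inequalities come from a market, provided their product is nondecreasing.

### A. Chains

A finite or infinite sequence of positive finite random variables $a_0,a_1,\dots$ will be called a *chain* if
$$E\{a_k/a_l\}\le1\quad\text{whenever }k\le l.$$
The relation $E\{a/a'\}\le1$ was studied as a preference relation by Kardaras [10]. It is not transitive, so it must be imposed on all pairs.

Put $Z_k=\log(a_k/a_0)$. For $k\le l$, the negative part of $Z_l-Z_k$ has mean at most one, and $E\{Z_l-Z_k\}\ge0$ by Jensen's inequality. Hence the *gains* $w_k=E\{Z_k\}$ are well defined and nondecreasing. When they are finite,
$$E\{\phi(Z_l-Z_k)\}\le w_l-w_k\quad(k\le l),\qquad\text{where }\phi(z)=e^{-z}-1+z.\tag{3}$$
The function $\phi$ is convex and satisfies
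$$\phi(z)\ge\tfrac13\min(z^2,|z|).\tag{4}$$
In particular, $Z_k$ converges in probability if the gains are bounded. The excursions $H_n^\pm$ of a chain are defined as for a market.

### B. The complementary chain

Let $p(x|y^k)$ be the density of the distribution of $(X,Y^k)$ relative to the product of its marginals. Set
$$p_k=p(X|Y^k),\qquad m_k=p_k/q_k.$$
The identity $p_k=q_km_k$ is the conditional form of Lozanovskii's factorization [13] that is used in [1].

**Lemma 1.** *In any market, $\{q_k\}$ and $\{m_k\}$ are chains, with gains $W_k$ and $\tilde W_k$.*

**Proof:** Let $k\le l$. A selection given $Y^k$ is also a selection given $Y^l$, so $E\{q_k/q_l\}\le1$ by (1).

Let $U$ be uniform on $[0,1]$ and independent of $(X,Y^k)$. Since the spaces are standard Borel, there is a measurable function $g$ such that $(Y^k,g(Y^k,U))$ is distributed like $(Y^k,Y^l)$. For measurable $f\ge0$,
$$E\left\{\frac{p_k}{p_l}f(X,Y^l)\right\}\le\iint p(x|y^k)f(x,y^l)\,P(dx)P(dy^l)=E\{f(X,g(Y^k,U))\}.\tag{5}$$
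Take $f=q^*(x|y^l)/q^*(x|y^k)$. The left side becomes $E\{m_k/m_l\}$. For each fixed $u$, the function $q^*(x|g(y^k,u))$ is a selection given $Y^k$, so the right side is at most one by (1). Finally, $q_0m_0=1$, and therefore the two gains add up to $E\{\log p_k\}=I_k$. ∎

The product of the two chains is well behaved. Bounds of the following kind are classical, cf. Barron [3].

**Lemma 2.** *In any market,*
$$E\Big\{\max_{k\le n}\log(1/p_k)\Big\}\le1,\qquad E\Big\{\max_{k\le n}\log p_k\Big\}\le I_n+\sqrt{2I_n}.$$
*If $I_n$ is bounded, then $\log p_k$ converges almost surely to a finite limit.*

**Proof:** Applying (5) to functions of $(x,y^k)$ shows that $1/p_k$ is a supermartingale for the fields $\sigma(X,Y^k)$. It starts at one, so its maximum exceeds $e^t$ with probability at most $e^{-t}$. This gives the first bound.

Let $\bar p=\max_{k\le n}p_k$, and let $R$ be the product of the marginals of $X$ and $Y^n$. Under $R$ the sequence $p_k$ is a martingale. Doob's inequality $tR\{\bar p\ge t\}\le P\{\bar p\ge t\}$ yields $E_R\{\bar p\}\le1+E\{\log\bar p\}$. Put $d=E\{\log(\bar p/p_n)\}\ge0$. Jensen's inequality gives $e^d\le E_R\{\bar p\}\le n+1$. Thus $d$ is finite and $e^d\le1+I_n+d$, whence $d\le\sqrt{2I_n}$.

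The supermartingale $1/p_k$ has a finite limit. If $I_n$ is bounded, the second bound shows that this limit is positive. ∎

### C. Realization by stationary markets

**Theorem 1.** *Let $\{a_k\}$ and $\{b_k\}$ be chains with bounded gains and $a_0=b_0=1$. Suppose that $c_k=a_kb_k$ is almost surely nondecreasing. Then there is a stationary market in which $\{(q_k,m_k)\}$ has the same distribution as $\{(a_k,b_k)\}$. In this market a log-optimum selection given the infinite past also exists, and its growth exponent is finite.*

**Proof:** Finite chains are continued by repeating their last terms. Let $a_\infty,b_\infty$ be the limits in probability, which are positive and finite. By Fatou's lemma the chain inequalities extend to the index $\infty$, and $\log a_\infty$ is integrable. Also $c_k\nearrow c_\infty=a_\infty b_\infty$. We regard all these variables as functions of $\xi=(a_k,b_k)_{0\le k\le\infty}$.

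Let $U_j,V_j$, $j\ge1$, be uniform on $[0,1)$, independent of one another and of $\xi$. Define
$$\delta_j=c_{j-1}/c_j,\qquad X=(\xi,U_1,U_2,\dots),\qquad Y_j=U_j+\delta_jV_j\pmod1.$$
The $Y_j$ are independent and uniform. For $0\le k\le\infty$ let
$$B(y^k)=\{x:(y_j-u_j)\bmod1<\delta_j\ \text{ for all finite }j\le k\}.$$
For every $y^k$, this set has conditional probability $\prod_{j\le k}\delta_j=1/c_k$ given $\xi$. Moreover,
$$p(x|y^k)=c_k1_{B(y^k)}(x).$$

Let $\mathcal Q$ be the convex family of measurable functions $q\ge0$ such that
$$\int q\,b_l1_{B(\bar y^l)}\,P(dx)\le1\quad\text{for all }0\le l\le\infty\text{ and all }\bar y^l.$$
Define $q^*(x|y^k)=a_k1_{B(y^k)}(x)$. It belongs to $\mathcal Q$, because conditioning on $\xi$ gives
$$\int a_kb_l1_{B(y^k)}1_{B(\bar y^l)}\,P(dx)\le E\left\{\frac{a_kb_l}{c_{\max(k,l)}}\right\}=\begin{cases}E\{a_k/a_l\},&k\le l,\\ E\{b_l/b_k\},&k\ge l,\end{cases}$$
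and both expectations are at most one. For any selection $q$ given $Y^k$,
$$E\left\{\frac{q(X|Y^k)}{q^*(X|Y^k)}\right\}=\iint q(x|y^k)\,b_k1_{B(y^k)}(x)\,P(dx)P(dy^k)\le1.$$
So $q^*$ is log-optimum. Since $X\in B(Y^k)$, we have $q_k=a_k$, $p_k=c_k$ and $m_k=b_k$.

To make the market stationary, take independent copies $(X^{(t)},Y_1^{(t)},Y_2^{(t)},\dots)$ for $t\in\mathbb Z$, and put
$$S_t=(X^{(t)},Y_1^{(t+1)},Y_2^{(t+2)},\dots).$$
This process is a factor of an independent identically distributed sequence, so it is stationary and ergodic. Let the functions in $\mathcal Q$ act on its first coordinate.

For $k\le\infty$, the coordinates of $S_0$ and of its $k$-past fall into three independent groups. The first consists of $X^{(0)}$ and the $Y_j^{(0)}$ with $j\le k$. The second consists of the other coordinates $Y_t^{(t)}$, $t\ge1$, of $S_0$. The third consists of the other coordinates of the $k$-past; from a copy $t\ge1$ it contains only variables $Y_j^{(t)}$ with $j>t$. The last two groups affect neither the density $p_k$ nor the conditions (1). The theorem follows. ∎

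## III. THE EXTREMAL CHAINS

We construct two chains to which Theorem 1 applies. One has a pole and the other has a zero at a uniformly distributed time.

### A. The function $\Psi$

For $0<\alpha<1$ put
$$v=\pi\alpha,\qquad r=\frac{\sin v}{v}\in(0,1),\qquad\kappa=1-v\cot v=\sum_{j\ge1}\frac{2\alpha^2}{j^2-\alpha^2}>0.\tag{6}$$
Then
$$\Psi(\alpha)=\kappa-\log r=\sum_{j\ge1}\Big(2+\frac1j\Big)\zeta(2j)\,\alpha^{2j}.$$
So $\Psi$ is strictly convex and increases from $0$ to $\infty$. We set $\Psi(0)=0$, and $\Psi(\alpha)=\infty$ for $\alpha\ge1$.

### B. A singularity at a random time

**Theorem 2.** *Let $\xi$ be uniform on $(0,1)$. For $0\le t\le1$ define*
$$g_t=e^{\kappa t}r^{-1\{\xi<t\}},\qquad a_t=g_t\left|\frac{\sin\pi\xi}{\sin\pi(\xi-t)}\right|^\alpha,\qquad b_t=g_t\left|\frac{\sin\pi(\xi-t)}{\sin\pi\xi}\right|^\alpha.$$
*Then $a_0=b_0=1$, $a_1=b_1=e^{\Psi(\alpha)}$, the product $a_tb_t$ is nondecreasing, and*
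$$E\{a_s/a_t\}=E\{b_s/b_t\}\le1\quad\text{for }s\le t.$$
*For every $n\ge1$, almost surely,*
$$\max_{k\le n}\log a_{k/n}\ge\alpha\log\frac{2n\sin\pi\xi}{\pi},\qquad\min_{k\le n}\log b_{k/n}\le\Psi(\alpha)-\alpha\log\frac{2n\sin\pi\xi}{\pi}.\tag{7}$$

**Proof:** The endpoint values are immediate, and $a_tb_t=g_t^2$ is nondecreasing. To prove the chain inequalities we may suppose that $h=t-s$ lies in $(0,1)$. Put $\eta=(\xi-s)\bmod1$ and
$$\tau=\frac{\sin\pi(\eta-h)}{\sin\pi\eta}=\cos\pi h-\sin\pi h\cot\pi\eta.$$
Up to a null set, $\tau<0$ iff $s<\xi<t$. Therefore
$$a_s/a_t=e^{-\kappa h}r^{1\{\tau<0\}}|\tau|^\alpha,\qquad b_s/b_t=e^{-\kappa h}r^{1\{\tau<0\}}|\tau|^{-\alpha}.$$
The reflection $\eta\mapsto(h-\eta)\bmod1$ preserves the uniform distribution and carries $\tau$ to $1/\tau$. So these two ratios have the same mean.

The variable $\tau$ is Cauchy with center $\cos\pi h$ and scale $\sin\pi h$. Its density is the Poisson kernel of the upper half plane at $e^{i\pi h}$. Since $\alpha<1$, Poisson's formula applies to $z^\alpha$ and gives
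$$E\{|\tau|^\alpha;\tau>0\}+e^{iv}E\{|\tau|^\alpha;\tau<0\}=e^{ivh}.$$
Hence the second expectation is $\sin vh/\sin v$ and the first is $\cos vh-\cot v\,\sin vh$. By (6),
$$E\{a_s/a_t\}=e^{-\kappa h}\Big(\cos vh+\kappa\,\frac{\sin vh}{v}\Big)\le e^{-\kappa h}(1+\kappa h)\le1.$$

Finally, some $k\le n$ satisfies $|\sin\pi(\xi-k/n)|\le\pi/(2n)$. Since $1\le g_t\le e^{\Psi(\alpha)}$, we obtain (7). ∎

Apply Theorem 1 to $\{a_{k/n}\}$ and $\{b_{k/n}\}$, in either order. Since $E\{\log(2\sin\pi\xi)\}=0$, we obtain two stationary markets with $W_n=\tilde W_n=\Psi(\alpha)$ that satisfy, respectively,
$$E\{H_n^+\}\ge\alpha\log(n/\pi),\qquad E\{H_n^-\}\ge\alpha\log(n/\pi)-\Psi(\alpha).\tag{8}$$

A logarithmic peak at a uniformly distributed position is the idea behind Menshov's divergent orthogonal series [15]. Here the peak is combined with a drift $\kappa$ and a jump $\log(1/r)$. The next section shows that this combination is optimal.

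## IV. THE MAXIMAL INEQUALITY

We bound the maximum of a path by a double integral of $\phi$ applied to its increments, in the spirit of Garsia, Rodemich and Rumsey [9]. The sharp coefficient is obtained by linearizing this convex functional at the local profile of the chain in Theorem 2.

### A. A kernel

Let $\psi(\rho)=\rho\log\rho-\rho+1$. Young's inequality takes the form
$$(1-\rho)z\le\phi(z)+\psi(\rho),\qquad z\in\mathbb R,\ \rho>0,\tag{9}$$
with equality when $z=-\log\rho$. Note also that $0\le\psi(\rho)\le(\rho-1)^2$.

Fix $0<\alpha<1$, write $A=\Psi'(\alpha)>0$, and define
$$\rho(u)=\rho_\alpha(u)=r^{1\{0<u<1\}}\left|\frac{u}{u-1}\right|^\alpha,\qquad L(y)=\frac1y\int_y^{y+1}(\rho(u)-1)\,du.$$
Integrals without limits in this section extend over the real line.

**Lemma 3.** *There is a constant $C$, depending on $\alpha$, such that $0\le L(y)\le C\min(|y|^{-\alpha},y^{-2})$. Furthermore,*
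$$\int L(y)\,dy=A,\qquad\int\psi(\rho(u))\,du=\alpha A-\Psi(\alpha).$$

**Proof:** The beta integral gives
$$\int_0^1\rho(u)\,du=r\,\Gamma(1+\alpha)\Gamma(1-\alpha)=1.\tag{10}$$
The function $\rho$ is less than one on $(-\infty,0)$, increasing on $(0,1)$, and greater than one on $(1,\infty)$. Together with (10), this shows that $L\ge0$. For small $y$, (10) gives
$$yL(y)=\int_1^{1+y}(\rho-1)\,du-\int_0^y(\rho-1)\,du=O(|y|^{1-\alpha}).$$
At infinity, $\rho(u)-1=O(1/|u|)$. The bound on $L$ follows.

We next verify that
$$\int\phi(-\log\rho)\,du=\int(\rho-1-\log\rho)\,du=\Psi(\alpha).\tag{11}$$
Put $\ell(u)=\log|u/(u-1)|$. The interval $(0,1)$ contributes $-\log r$, by (10) and because $\ell$ has integral zero there. Outside this interval, pair $u>1$ with $1-u$, and use $\rho(1-u)=1/\rho(u)$. The substitution $y=\ell(u)$ shows that the remaining contribution is
$$\int_0^\infty(e^{\alpha y}+e^{-\alpha y}-2)\sum_{j\ge1}je^{-jy}\,dy=\sum_{j\ge1}\frac{2\alpha^2}{j^2-\alpha^2}=\kappa.$$
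This proves (11).

The integral $A'=\int(\rho-1)\ell\,du$ converges absolutely. For $0<\beta<1$, take $z=-\log\rho_\beta(u)$ in (9) and integrate. By (10), and by (11) with $\beta$ in place of $\alpha$,
$$\beta A'\le\Psi(\beta)+\int\psi(\rho)\,du,$$
with equality at $\beta=\alpha$. Consequently $A'=\Psi'(\alpha)=A$, and $\int\psi(\rho)\,du=\alpha A-\Psi(\alpha)$.

Finally, Fubini's theorem gives
$$\int_{|y|>\epsilon}L(y)\,dy=\int(\rho(u)-1)\log\frac{\max(|u|,\epsilon)}{\max(|u-1|,\epsilon)}\,du.$$
The logarithm is dominated by $|\ell(u)|$ and tends to $\ell(u)$ as $\epsilon\to0$. Hence $\int L=A'=A$. ∎

### B. A pathwise inequality

**Theorem 3.** *There are constants $C_\alpha$, $0<\alpha<1$, with the following property. Let $n\ge2$, and let $H$ be either excursion of a chain $a_0,\dots,a_n$ with finite gain $w=w_n$. Then there are nonnegative random variables $\mathcal E$ and $\mathcal R$ such that*
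$$\Psi(\alpha)\log n+\Psi'(\alpha)(H-\alpha\log n)\le\mathcal E+C_\alpha\mathcal R\quad\text{for all }0<\alpha<1,\tag{12}$$
*and*
$$E\{\mathcal E\}\le w\log n,\qquad E\{\mathcal R\}\le4+2w.\tag{13}$$
*If $H$ is either excursion of $q_0,\dots,q_n$ in a market, then (12) also holds with variables that satisfy*
$$E\{\mathcal E\}\le\min(W_n,\tilde W_n)\log n,\qquad E\{\mathcal R\}\le5+3I_n.\tag{14}$$

**Proof:** First let $H=H_n^+$. Extend $Z_k$ to a step function by setting $Z(t)=Z_k$ on $[k,k+1)$, with $Z(t)=0$ for $t<0$ and $Z(t)=Z_n$ for $t\ge n$. Put $\Delta_j=Z_j-Z_{j-1}$ and $Z_n^+=\max(Z_n,0)$, and define
$$\mathcal E=\int_1^n\frac{dh}{h^2}\int\phi\big(Z(t)-Z(t-h)\big)\,dt,$$
$$\mathcal R=1+Z_n^++\frac1n\sum_{k=0}^{n-1}e^{Z_k-Z_n}+\sum_{j=1}^n\phi(\Delta_j).$$
The function $E\{Z(t)\}$ increases from $0$ to $w$. By (3), the inner integral in $\mathcal E$ therefore has mean at most $hw$. Thus $E\{\mathcal E\}\le w\log n$. Also $E\{\mathcal R\}\le1+(w+1)+1+w=3+2w$.

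Now fix a sample path and an index $i$ with $Z_i=H$. Put $x=i+\frac12$ and $y_j=j-x$. In $\mathcal E$ substitute $t=x+uh$, so that $dt\,dh/h^2=du\,dh/h$ and
$$Z(t)-Z(t-h)=\sum_{j=1}^n\Delta_j\,1\{y_j/h\le u<y_j/h+1\}.$$
Apply (9) to this increment with $\rho=\rho(u)$, and integrate. By Lemma 3,
$$\mathcal E+(\alpha A-\Psi(\alpha))\log n\ \ge\ -\sum_j\Delta_j\int_1^n\frac{y_j}{h}L\Big(\frac{y_j}{h}\Big)\frac{dh}{h}\ =\ \sum_j\Delta_j\big[\Lambda(y_j)-\Lambda(y_j/n)\big],$$
where
$$\Lambda(y)=\int_y^\infty L\quad(y>0),\qquad\Lambda(y)=-\int_{-\infty}^yL\quad(y<0).$$
Expanding $Z(x+ny)-Z(x)$ as a sum of jumps gives
$$\sum_j\Delta_j\Lambda(y_j/n)=\int L(y)\,[Z(x+ny)-H]\,dy.$$
Since $\int L=A$, it follows that
$$\Psi(\alpha)\log n+A(H-\alpha\log n)\le\mathcal E+\int L(y)Z(x+ny)\,dy-\sum_j\Delta_j\Lambda(y_j).\tag{15}$$

It remains to bound the last two terms. We have $Z(t)\le Z_n^+$ outside $[0,n)$. Inside that interval we use $Ls\le e^s+L\log^+L$ with $s=Z(t)-Z_n^+$. This yields
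$$\int L(y)Z(x+ny)\,dy\le AZ_n^++\frac1n\sum_{k=0}^{n-1}e^{Z_k-Z_n}+\int L\log^+L\,dy,$$
and the last integral is finite by Lemma 3. Next, $|\Lambda|\le A$, so we may take $\rho=1+\Lambda(y_j)/(2A)$ in (9). We obtain
$$-\Delta_j\Lambda(y_j)\le2A\,\phi(\Delta_j)+\frac{\Lambda(y_j)^2}{2A}.$$
The $y_j$ are distinct half-integers and $|\Lambda(y)|\le C/|y|$. Hence $\sum_j\Lambda(y_j)^2$ is bounded independently of $n$ and $i$. Inserting these estimates in (15) proves (12). We choose $C_\alpha\ge A$.

For $H_n^-$, consider the reversed chain $a'_k=1/a_{n-k}$. It has gain $w$ and upward excursion $H_n^-+Z_n$. Apply the result just proved, and add to $\mathcal R$ the negative part of $Z_n$, whose mean is at most one. This gives (12) and (13) for both excursions.

In a market with $W_n\le\tilde W_n$, (14) follows from (13). Otherwise we apply (13) to the chain $\{m_k\}$. Since $\log(q_k/q_0)=\log p_k-\log(m_k/m_0)$,
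$$H_n^+(q)\le H_n^-(m)+\max_{k\le n}\log p_k,\qquad H_n^-(q)\le H_n^+(m)+\max_{k\le n}\log(1/p_k).$$
Add the relevant maximum, which is nonnegative, to $\mathcal R$. Its mean is at most $1+2I_n$ by Lemma 2. Since $2\tilde W_n\le I_n$, we obtain (14). ∎

### C. The largest expected excursion

**Theorem 4.** *Let $0<w\le w'<\infty$ and $\alpha=\Psi^{-1}(w)$. Impose any one of the following constraints:*

*(a) $W_n\le w$;*

*(b) $W_n\le w$ and $\tilde W_n\le w'$;*

*(c) $W_n\le w'$ and $\tilde W_n\le w$;*

*(d) $I_n\le2w$.*

*Then, for either sign, the supremum over markets satisfies*
$$\sup E\{H_n^\pm\}=\alpha\log n+O(1),$$
*where the error is bounded in terms of $w$ and $w'$. The same is true of the supremum over stationary markets.*

**Proof:** The stationary markets in (8) satisfy all four constraints and give the lower bound. For the upper bound, take expectations in (12). Use (13) in case (a) and (14) in the other cases. In each case $E\{\mathcal E\}\le\Psi(\alpha)\log n$, so
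$$E\{H_n^\pm\}\le\alpha\log n+C_\alpha E\{\mathcal R\}/\Psi'(\alpha),$$
and $E\{\mathcal R\}$ is bounded in terms of $w$ and $w'$. ∎

The two ends of the range of $\alpha$ are familiar. As $w\to\infty$ we have $\alpha\to1$, the coefficient in the union bound $E\{\max_k\log(q_k/q_n)\}\le\log(n+1)$. As $w\to0$ we have $\alpha\sim\sqrt{2w}/\pi$.

If $\phi(z)$ is replaced by $z^2/2$, then (3) becomes the increment condition behind the maximal inequality of Rademacher [17] and Menshov [15]. The constant $1/\pi$ occurs there in the lower bound of Chobanyan, Levental and Salehi (see Bednorz [5]), and in the norm of triangular truncation (see Mathias [14]). That quadratic theory corresponds to the first term $\pi^2\alpha^2/2$ of the series for $\Psi$.

### D. Limit distributions

The function $\Psi$ also describes the cost of an excursion whose height is random.

**Theorem 5.** *Fix $0<w,\tilde w<\infty$ and a sign. Let $\nu$ be a probability distribution on $[0,\infty)$. There is a sequence of markets, the $n$th satisfying $W_n\le w$ and $\tilde W_n\le\tilde w$, such that $H_n^\pm/\log n$ converges in distribution to $\nu$ iff*
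$$\int\Psi\,d\nu\le\min(w,\tilde w).\tag{16}$$
*The markets can be taken to be stationary.*

**Proof:** For a finite set $F\subset(0,1)$, let $\Psi_F$ be the maximum of zero and the tangent lines to $\Psi$ at the points of $F$. By (12) and (14),
$$E\{\Psi_F(H_n^\pm/\log n)\}\le\min(w,\tilde w)+O(1/\log n).$$
Since $\Psi_F$ is continuous and nonnegative, any limit distribution satisfies $\int\Psi_F\,d\nu\le\min(w,\tilde w)$. As $F$ increases to the rationals in $(0,1)$, the function $\Psi_F$ increases to $\Psi$ on $[0,\infty)$. This proves (16).

Conversely, suppose (16) holds, so that $\nu$ is carried by $[0,1)$. In Theorem 2 draw $\alpha$ from $\nu$, independently of $\xi$, and put $a_t=b_t=1$ if $\alpha=0$. Conditioning on $\alpha$ shows that $\{a_{k/n}\}$ and $\{b_{k/n}\}$ are chains with gain $\int\Psi\,d\nu$.

Let $d=\min_k|\xi-k/n|$. Then $nd$ is uniform on $[0,\frac12]$, and $\min_k|\sin\pi(\xi-k/n)|$ lies between $2d$ and $\pi d$. Hence the differences
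$$\max_k\log a_{k/n}-\alpha\log n\qquad\text{and}\qquad\max_k\log(1/b_{k/n})-\alpha\log n$$
are bounded in probability. Apply Theorem 1, interchanging the chains for the minus sign. ∎

### E. Finitely many stocks

The lower bound persists in ordinary stock markets, provided the number of stocks may grow with $n$.

**Theorem 6.** *Let $n\ge2$, $0<\alpha<1$ and $\epsilon>0$. There is a market in which $X$ and the $Y_k$ take finitely many values, $\mathcal Q$ is the convex hull of finitely many functions, and*
$$W_n\le\Psi(\alpha),\qquad\tilde W_n\le\Psi(\alpha),\qquad E\{H_n^+\}\ge\alpha\log(n/\pi)-\epsilon.$$

**Proof:** Let $a_k,b_k$ be the chains of Theorem 2 at the times $k/n$, with a parameter slightly smaller than $\alpha$. The three required inequalities then hold strictly. Put $c_k=a_kb_k$.

Given $\eta>0$, choose an event of probability at least $1-\eta$ on which all $|\log a_k|$ are bounded. Off this event put $a'_k=b'_k=1$. On it, approximate $a_k$ and $c_{k-1}/c_k$ by simple functions $a'_k$ and $c'_{k-1}/c'_k$, the latter with rational values in $(0,1]$. Keep $a'_0=c'_0=1$ and put $b'_k=c'_k/a'_k$. We can arrange that $a'_k/a_k$ and $b'_k/b_k$ lie in $[e^{-\eta},e^\eta]$ on this event. Then for $k<l$, both $E\{a'_k/a'_l\}$ and $E\{b'_k/b'_l\}$ are at most $e^{2\eta}+\eta$.

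Choose a rational $\lambda$ between $e^{2\eta}+\eta$ and $e^{2\eta}+2\eta$. The sequences $\lambda^ka'_k$ and $\lambda^kb'_k$ are chains with nondecreasing product. Their logarithms tend to $\log a_k$ and $\log b_k$ in $L^1$ as $\eta\to0$, so the three inequalities hold for small $\eta$.

Now repeat the first construction in the proof of Theorem 1 for $j\le n$, with $Y_j$ constant for $j>n$. The variable $\xi$ has finitely many values, and all $\delta_j$ are multiples of $1/D$ for some integer $D$. We may therefore take $U_j$ uniform on $\mathbb Z/D\mathbb Z$, and $Y_j-U_j$ conditionally uniform on $\{0,\dots,D\delta_j-1\}$. Finally, shrink $\mathcal Q$ to the convex hull of the finitely many functions $q^*(\cdot|y^k)$. These selections remain log-optimum. ∎

## V. ALMOST SURE CONVERGENCE

We now fix one market and let $k\to\infty$. We first find the worst possible rate of divergence, and then the bounds on the information increments that exclude divergence.

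### A. The rate of divergence

**Theorem 7.** *(a) Every chain with bounded gains satisfies $\log a_k=o(\log k)$ almost surely. In particular, $\log q_k=o(\log k)$ almost surely in every market with bounded $W_k$.*

*(b) Let $\epsilon>0$, and let $\epsilon_k$ be positive numbers tending to zero. There is a stationary market with $q_0=1$ and $\sup_kI_k\le\epsilon$ in which, almost surely, $\liminf_kq_k=0$, $\limsup_kq_k=\infty$, and*
$$\liminf_k\frac{\log q_k}{\epsilon_k\log k}=-\infty,\qquad\limsup_k\frac{\log q_k}{\epsilon_k\log k}=+\infty.$$

**Proof of (a):** Fix $0<\alpha<1$. Put $n_j=2^{2^j}$ and $N_j=n_{j+1}-n_j\ge n_j$. The chain $a_{n_j},\dots,a_{n_{j+1}}$ has a gain $\gamma_j$, and $\sum_j\gamma_j<\infty$. By (12), (13) and Markov's inequality, each of its excursions exceeds $\alpha\log N_j$ with probability at most
$$\frac1{\Psi(\alpha)}\left(\gamma_j+\frac{C_\alpha(4+2\gamma_j)}{\log N_j}\right).$$
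This is summable. By the Borel-Cantelli lemma there is an almost surely finite $K$ such that, for all $j$ and $n_j\le k\le n_{j+1}$,
$$|\log a_k|\le K+\alpha\sum_{i\le j}\log n_{i+1}\le K+4\alpha\log k.$$
Let $\alpha$ tend to zero along a sequence.

**Proof of (b):** Choose $\alpha_j\in(0,1)$, $j\ge1$, with $2\sum_j\Psi(\alpha_j)\le\epsilon$. Then choose integers $N_j$ so large that
$$N_{j+1}>2N_j,\qquad N_j\ge j^6,\qquad\alpha_j\log N_j\ge j,\qquad\epsilon_k\le\alpha_j/j\ \text{ for }k\ge N_j.$$
Let $(a^{(j)},b^{(j)})$ be independent pairs from Theorem 2, with parameters $\alpha_j$ and uniform variables $\xi_j$. Interchange the two members when $j$ is odd. With $s_j(k)=\min(1,(k/N_j-1)^+)$, put
$$a_k=\prod_ja^{(j)}_{s_j(k)},\qquad b_k=\prod_jb^{(j)}_{s_j(k)}.$$
For each $k$ only finitely many factors differ from one. By independence these sequences are chains. Their gains are at most $\epsilon/2$, and their product is nondecreasing. Theorem 1 gives a stationary market with $q_k=a_k$ and $I_k\le\epsilon$.

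By the Borel-Cantelli lemma, $\sin\pi\xi_j\ge j^{-2}$ for all large $j$, almost surely. On the interval $N_j\le k\le2N_j$, the $i$th factor equals $e^{\Psi(\alpha_i)}$ for $i<j$ and one for $i>j$. By (7), for all large $j$ this interval contains an index $k$ with
$$(-1)^j\log q_k\ge\alpha_j\log\frac{2N_j}{\pi j^2}-\epsilon\ge\frac{\alpha_j}{2}\log(2N_j)\ge\frac j2\max(1,\epsilon_k\log k).$$
All the assertions follow. ∎

By the last statement of Theorem 1, this market satisfies the hypotheses of [1, Theorem 11]. The mean limit of $\log q_k$ is the constant $\sum_j\Psi(\alpha_j)$. Thus for general convex families, the sandwich argument of [2] cannot be replaced by a direct appeal to Breiman's ergodic theorem.

### B. A necessary and sufficient condition

Let $d_1,d_2,\dots$ be positive and summable. Put $D=2\sum_kd_k$ and $t_k=(d_1+\dots+d_k)/D$, with $t_0=0$, and let $T$ be the closure of $\{t_k\}$. We use the following theorem of Paszkiewicz [16], for which Bednorz [6] gave another proof. The series $\sum_k\sqrt{d_k}\,\varphi_k$ converges almost surely for every real orthonormal sequence on a probability space iff some probability measure $\mu$ on $T$ satisfies
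$$\sup_{t\in T}\int_0^1\mu\big([t-s^2,t+s^2]\big)^{-1/2}\,ds<\infty.\tag{17}$$

**Theorem 8.** *For a positive summable sequence $\{d_k\}$, the following are equivalent.*

*(i) The series $\sum_k\sqrt{d_k}\,\varphi_k$ converges almost surely for every real orthonormal sequence.*

*(ii) For every chain whose gains satisfy $w_k\le w_{k-1}+d_k$ for all $k$, the sequence $\log(a_k/a_0)$ converges almost surely and $E\{\sup_k|\log(a_k/a_0)|\}<\infty$.*

*(iii) In every market with $I_k-I_{k-1}\le d_k$ for all $k$, the sequence $\log(q_k/q_0)$ converges almost surely and $E\{\sup_k|\log(q_k/q_0)|\}<\infty$.*

*(iv) The sequence $q_k$ converges almost surely in every stationary market with $I_k-I_{k-1}=d_k$ for all $k$ and with $\log q_k$ uniformly bounded.*

**Proof:** Assume (i), and take $\mu$ as in (17). We adapt the usual chaining argument to the function $\phi$. A *cell* of level $j\ge0$ is an interval $J=[i4^{-j},(i+1)4^{-j})$, $i\in\mathbb Z$, that meets $T$. Let $\hat J$ be the union of $J$ and the two adjacent intervals of the same length, and put
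$$e_J=2^{-j}\mu(\hat J)^{-1/2}.$$
By (17), there is a finite $M\ge1$ such that
$$\sum_{J\ni t}e_J\le M\quad\text{for all }t\in T.\tag{18}$$

Let $\sigma_j$ be the sum of $\mu(\hat J)^{1/2}$ over the cells of level $j$. With all sums taken over that level, the Cauchy-Schwarz inequality gives
$$\sigma_j\le3\sum_J\mu(J)^{1/2}\le3\sigma_j^{1/2}\Big(\sum_J\mu(J)\mu(\hat J)^{-1/2}\Big)^{1/2}.$$
Thus $2^{-j}\sigma_j\le9\sum_J\mu(J)e_J$. Summing over the levels and using (18), we find that
$$\sum_J|J|/e_J=\sum_j2^{-j}\sigma_j\le9M.\tag{19}$$

Consider a chain as in (ii). From now on we use only cells that contain some $t_k$, and we let $k(J)$ be the least such index. For a cell $J$ with parent $J'$, put $\Delta_J=Z_{k(J)}-Z_{k(J')}$. By (3), $E\{\phi(\Delta_J)\}\le4D|J|$. Define
$$G_i=\sum_{J\text{ of level}>i}\phi(\Delta_J)/e_J.$$
By (19), $G_0$ is integrable, so $G_i\to0$ almost surely.

Let $0<\theta\le1/M$. Then $\theta e_J\le1$, and (4) implies that $|\Delta_J|\le\theta e_J+3\phi(\Delta_J)/(\theta e_J)$. Let $J_i$ be the cell of level $i$ that contains $t_k$. We have $k(J_i)=k$ for large $i$, because $t_k$ is strictly increasing. Telescoping and using (18), we obtain for every $i$ and $k$
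$$|Z_k-Z_{k(J_i)}|\le\theta M+3G_i/\theta.$$
The case $i=0$ shows that $\sup_k|Z_k|$ is integrable. For fixed $i$, the points $t_k$ eventually lie in a single cell of level $i$. Therefore
$$\limsup_{k,l\to\infty}|Z_k-Z_l|\le2\theta M+6G_i/\theta.$$
Letting $i\to\infty$ and then $\theta\to0$ proves (ii).

By Lemma 1 the gains $\tilde W_k$ are nondecreasing, so $W_k-W_{k-1}\le I_k-I_{k-1}$. Thus (ii) implies (iii). Clearly (iii) implies (iv).

Assume (iv). Given an orthonormal sequence, put
$$F_k=\sum_{j\le k}\sqrt{d_j}\,\varphi_j,\qquad s_k=\sum_{j\le k}d_j,\qquad V_k=\tfrac18\big(\arctan F_k-E\{\arctan F_k\}\big).$$
For $k\le l$, the difference $V_k-V_l$ has mean zero, absolute value at most one, and variance at most $(s_l-s_k)/64$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E\{e^{\pm(V_k-V_l)}\}\le e^{(s_l-s_k)/2}.$$
Hence $a_k=e^{s_k/2+V_k}$ and $b_k=e^{s_k/2-V_k}$ are chains with uniformly bounded logarithms and increasing product $e^{s_k}$. Theorem 1 gives a stationary market with $q_k=a_k$ and $I_k=s_k$. By (iv), $V_k$ converges almost surely.

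The sequence $F_k$ has a limit $F$ in $L^2$, so $E\{\arctan F_k\}$ converges. It follows that $\arctan F_k$ converges almost surely, and its limit must be $\arctan F$. Thus $F_k\to F$ almost surely, which proves (i). ∎

Combining (ii) with the Menshov-Rademacher theorem [15], [17], we see that both of Breiman's hypotheses hold for $\log(q_k/q_0)$ whenever
$$\sum_k(W_k-W_{k-1})\log^2k<\infty.$$
(Add $2^{-k}$ to make the increments positive.) If $I_k$ is bounded, then Lemmas 1 and 2 show that the same condition on $\tilde W_k$ is also sufficient.

For nonincreasing $d_k$, Tandori [18] proved that (i) holds iff $\sum_kd_k\log^2k<\infty$. Consequently there is a stationary market with
$$I(S_0;S_{-k}\mid S_{-1},\dots,S_{-k+1})=\frac1{k\log^3(k+1)}$$
whose log-optimum returns stay between two positive constants and diverge with positive probability. If the exponent $3$ is replaced by any larger number, the returns converge almost surely in every market with these information increments.
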